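\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}
\title{Training Tensor Neural Networks by Weight Decay and Cloning:\\
Dimension-Free Estimates for Two-Body Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor neural network (TNN) can be integrated in time polynomial in the dimension $d$. We study when it can also be trained in such time, for eigenvalue problems with two-body interactions and finitely many basis functions per variable. We add weight decay to the Rayleigh quotient, and at each approximate second-order stationary point we replace every rank-one term by two half copies. If the loss starts a margin $\eta$ below the first excited eigenvalue, the eigenvalue error at rank $p$ is $O(p^{-\beta})$, up to the stopping tolerance. The exponent depends only on $J/\eta$, where $J$ is a trace norm of the coupling, and $d$ does not otherwise enter the rate. Under a weak coupling condition, every rank-one starting point works, with $\beta>1/3$. For bounded $J/\eta$ and frozen hidden layers, a deterministic version of the method has polynomial cost. In contrast, under a nondegeneracy condition and with frozen hidden layers and optimal amplitudes, gradient descent from random factors trains only one term for exponentially many steps, even at exponentially large rank. Both results apply to a fully coupled oscillator model.

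\vskip0.3cm {\bf Keywords.} Tensor neural network, high-dimensional eigenvalue problem, loss landscape, weight decay, rank adaptivity, random initialization.

\vskip0.2cm {\bf AMS subject classifications.} 65N25, 65K10, 15A69, 68T07
\end{abstract}

\section{Introduction}

Eigenvalue problems for many-body Schr\"odinger operators are posed in dimensions far beyond the reach of grids. A machine learning method for them has three tasks: it must represent the eigenfunction, evaluate the loss, and minimize the loss. Wang, Jin and Xie \cite{WJX} settled the second task for the tensor neural network (TNN), a sum of $p$ products of univariate subnetworks. Its Rayleigh quotient can be evaluated with fixed Gauss points at a cost polynomial in the dimension $d$. They observed almost the same training behavior for $d$ between $5$ and $512$. They left the optimization method and the choice of $p$ for future work, and suggested raising $p$ by enlarging the output layers of a trained network. Their eigenvalue tests in large dimension have solutions of rank one, while their interacting examples have at most four variables.

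A TNN is a tensor in the canonical (CP) format, where the available guarantees do not give polynomial training time. The greedy algorithms of Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} are the closest earlier result. They converge, but each step requires a global minimization over rank-one tensors, which is NP-hard in general \cite{HL}. The theory of alternating least squares in \cite{Usch} is local. The global optimality results in \cite{HV,CB,DE} concern exact local minimizers or infinitely wide networks. The guarantee for overparametrized tensor decomposition in \cite{WWLMG} needs a rank exponential in the order of the tensor. Recent landscape results \cite{Furman,Zhang} treat tree networks and matrix product states, which are different formats.

The purpose of this paper is to give a training theory for TNN on interacting problems. We consider operators with two-body interactions, after each variable has been discretized. The coupling is measured by a trace norm $J$, which stays bounded as $d\to\infty$ for summable couplings and for finite-rank couplings of mean-field type. We add to the Rayleigh quotient $L$ a weight decay term $\mu S$, where $S$ is the sum of the squared norms of the $p$ terms of the normalized network $\Psi$. For $\mu$ above an explicit threshold, we prove that every second-order stationary point satisfies
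\begin{equation}\label{eq:intro}
\|(H-L)\Psi\|^2\le (J+L-\lambda_0)\,\mu S,
\end{equation}
where $H$ is the discrete operator and $\lambda_0$ its smallest eigenvalue. Neither $d$ nor $p$ appears. Replacing every term by two half copies leaves $\Psi$ unchanged and halves $S$. We call this \emph{cloning}. The main results are as follows.
\begin{enumerate}
\item Suppose that the loss starts a margin $\eta$ below the first excited eigenvalue. Then alternating training and cloning gives the eigenvalue error $O(p^{-\beta})$, up to the stopping tolerance, with $\beta$ depending only on $J/\eta$. Under a weak coupling condition any rank-one start suffices (Theorem \ref{thm:rate}).
\item With frozen hidden layers and bounded $J/\eta$, a deterministic version of this method has polynomial cost (Theorem \ref{thm:cost}).
\item With frozen hidden layers, optimal amplitudes and a nondegeneracy condition, gradient descent from random factors gains nothing over the best rank-one function for exponentially many steps, even if $p$ is exponentially large (Theorem \ref{thm:random}).
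\end{enumerate}
To our knowledge, the second result is the first guarantee, polynomial in $d$ and in the inverse accuracy, for minimizing a TNN loss on an interacting problem. It concerns training, and we do not claim that these eigenvalues are inaccessible to other methods. For a chain with couplings of unit size, $J$ grows linearly in $d$, and our bounds are not polynomial.

Several ingredients are borrowed. The penalty $S$ was used to control conditioning in \cite{BM}. Duplicating neurons is studied in \cite{FA,Net2Net}, and \cite{LWW} shows that the gain from splitting a neuron is a second-order effect. That a two-body operator moves a product state like a diffusion is the basis of stochastic Hartree methods \cite{CCD}. We use this fact deterministically, to test the Hessian of the loss. The third result is related in spirit to barren plateaus \cite{McC}, but here the gradient is large and acts on one term only.

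The paper is organized as follows. Section \ref{sec:tnn} defines the discrete problem and the loss. Section \ref{sec:stat} proves \eqref{eq:intro}, and Section \ref{sec:alg} analyzes the training method. Random initialization is treated in Section \ref{sec:random}. Section \ref{sec:ex} contains examples, and the last section lists open problems.

\section{Tensor neural network with weight decay}\label{sec:tnn}

\subsection{The discrete eigenvalue problem}
Let $d\ge2$, and consider $-\Delta u+vu=\lambda u$ on a product of $d$ bounded intervals, with zero boundary values and
\[
v(x)=\sum_{i=1}^d v_i(x_i)-\sum_{\alpha=1}^q\sum_{i<k}a_{\alpha i}(x_i)\,a_{\alpha k}(x_k).
\]
We work over $\K=\R$ or $\K=\mathbb C$. The functions $a_{\alpha i}$ take values in $\K$, and the interaction of each pair $i,k$ is real.

The output layer of the $i$-th subnetwork is linear. Its $p$ outputs therefore range over the space $V_i$ spanned by the last hidden layer, including the boundary factor. We give $V_i$ the inner product defined by the fixed quadrature rule, which we assume is definite, and we suppose $2\le\dim V_i\le n$. The discrete Rayleigh quotient is then that of an operator on $V_1\otimes\cdots\otimes V_d$ of the form
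\begin{equation}\label{eq:H}
H=\sum_{i=1}^d h_i+\sum_{i<k}W_{ik},\qquad W_{ik}=W_{ki}=-\sum_{\alpha=1}^q a_{\alpha i}\,a_{\alpha k}.
\end{equation}
Here $h_i$ and $a_{\alpha i}$ act on the $i$-th factor, and $a_{\alpha i}$ now denotes multiplication followed by orthogonal projection onto $V_i$.

Only the structure \eqref{eq:H} is used below. The operators $h_i$ and $W_{ik}$ are self-adjoint, and the $a_{\alpha i}$ may be arbitrary. We assume that $H$ is not scalar and denote its two smallest distinct eigenvalues by $\lambda_0<\lambda_1$. Define $J$ and fix $\Lambda$ by
\begin{equation}\label{eq:J}
J=\sum_{\alpha,i}\|a_{\alpha i}\|^2,\qquad \Lambda\ge\max_i\Big(\|h_i\|+\sum_{k\ne i}\|W_{ik}\|\Big).
\end{equation}
Then $\|H\|\le d\Lambda$. Projection does not increase norms, so $J\le\sum_{\alpha,i}\sup|a_{\alpha i}|^2$ for every choice of hidden layers and quadrature points.

For example, consider the interaction $\sum_{i<k}\Gamma_{ik}x_ix_k$ on $[-\ell,\ell]^d$, where $\Gamma$ is real and symmetric with an arbitrary diagonal. Diagonalizing $\Gamma$ gives a representation with $J\le\ell^2\|\Gamma\|_{\rm tr}$. It is real if $\Gamma$ is negative semidefinite and complex otherwise. For $\Gamma_{ik}\equiv1/d$ or $\Gamma_{ik}\equiv-1/d$ we get $J\le\ell^2$, although the interaction has size of order $d$. Treating each pair separately gives a real representation with $J\le2\ell^2\sum_{i<k}|\Gamma_{ik}|$.

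\subsection{Loss function, stationary points and cloning}
A network of rank $p$ is a list $u=(u_1,\dots,u_p)$, where
\[
u_j=c_j\Phi_j,\qquad \Phi_j=\phi_{1j}\otimes\cdots\otimes\phi_{dj},\qquad c_j\in\K,\quad \phi_{ij}\in V_i,\quad \|\phi_{ij}\|=1,
\]
and $\Psi=\sum_ju_j\ne0$. For $\mu\ge0$ we set
\begin{equation}\label{eq:loss}
L=\frac{\ip{\Psi}{H\Psi}}{\|\Psi\|^2},\qquad S=\frac{\sum_j|c_j|^2}{\|\Psi\|^2},\qquad F=L+\mu S.
\end{equation}
The loss is $F$. As in \cite{WJX}, it is evaluated by one-dimensional quadratures.

For $z=(z_{ij})$ with $z_{ij}\in V_i$, put $\|z\|^2=\sum_{i,j}\|z_{ij}\|^2$, and let $f(z)$ be the loss of the network with terms $c_j\bigotimes_i(\phi_{ij}+z_{ij})$. We call $u$ \emph{$\delta$-stationary} if
\[
\|\nabla f(0)\|\le\delta\qquad\text{and}\qquad\nabla^2f(0)\succeq-\delta I,
\]
with derivatives taken over $\R$. These variations change only the output layers. So every local minimizer of $F$ over all the network parameters is $0$-stationary, with $V_i$ given by its hidden layers.

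The \emph{clone} of $u$ is the network $(u_1/2,u_1/2,\dots,u_p/2,u_p/2)$. It is obtained by duplicating and rescaling the output neurons. It has the same $\Psi$ and $L$, and half the value of $S$.

\section{Stationary points of the loss function}\label{sec:stat}

We first describe how $H$ acts on a product $\Phi=\bigotimes_i\phi_i$ of unit vectors. Let $P_i$ be the orthogonal projection onto $\phi_i$, and define
\[
\E(\Phi)=\ip{\Phi}{H\Phi},\qquad m_i=h_i+\sum_{k\ne i}\tr_k(W_{ik}P_k),\qquad r_i=(1-P_i)m_i\phi_i,
\]
where $\tr_k$ is the partial trace. Then $\|r_i\|\le\|m_i\|\le\Lambda$. For $z=(z_1,\dots,z_d)$ we write
\[
\bigotimes_i(\phi_i+sz_i)=\Phi+s\,\Phi'[z]+s^2\,\Phi''[z]+O(s^3).
\]
Thus $\Phi'[z]$ is the sum over all replacements of one factor $\phi_i$ by $z_i$, and $\Phi''[z]$ is the sum over all replacements of two factors.

\begin{lemma}\label{lem:product}
Put $z^\alpha_i=(1-P_i)a_{\alpha i}\phi_i$. Then $\sum_\alpha\|z^\alpha\|^2\le J$ and
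\begin{equation}\label{eq:action}
H\Phi=\E(\Phi)\Phi+\Phi'[r]-\sum_\alpha\Phi''[z^\alpha].
\end{equation}
If $z_i\perp\phi_i$ for all $i$, then $\|\Phi'[z]\|=\|z\|$ and
\begin{equation}\label{eq:tangent}
\ip{\Phi'[z]}{H\Phi'[z]}\le(\E(\Phi)+3\Lambda)\|z\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:J}. Decompose the tensor space according to the set $I$ of indices at which the factor is orthogonal to $\phi_i$. The vector $H\Phi$ has components only for $|I|\le2$. For $I=\emptyset$ the component is $\E(\Phi)\Phi$. For $I=\{i\}$ it is $\Phi$ with $\phi_i$ replaced by $r_i$. For $I=\{i,k\}$ only $W_{ik}$ contributes, and it replaces $\phi_i\otimes\phi_k$ by $-\sum_\alpha z_i^\alpha\otimes z_k^\alpha$. This proves \eqref{eq:action}.

If $z_i\perp\phi_i$ for all $i$, the $d$ summands of $\Phi'[z]$ are orthogonal. The $i$-th diagonal term in \eqref{eq:tangent} equals
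\[
\big(\E(\Phi)-\ip{\phi_i}{m_i\phi_i}\big)\|z_i\|^2+\ip{z_i}{m_iz_i}\le(\E(\Phi)+2\Lambda)\|z_i\|^2.
\]
The term with indices $i\ne k$ involves only $W_{ik}$ and has modulus at most $\|W_{ik}\|\|z_i\|\|z_k\|$. These terms sum to at most $\Lambda\|z\|^2$.
\end{proof}

Next we restate stationarity. Normalize $\|\Psi\|=1$ and put $A=H-F$, where $F=f(0)$. Let $Z(z)$ be the squared norm of the perturbed function, and let $G(z)=(f(z)-F)Z(z)$. Then $G$ is the value of $\ip{\Psi}{A\Psi}+\mu\sum_j\|u_j\|^2$ at the perturbed network, with $A$ kept fixed. Write $z_j=(z_{ij})_i$ and $\Psi'=\sum_jc_j\Phi_j'[z_j]$. For real $s$ we have $G(sz)=sG_1(z)+s^2G_2(z)+O(s^3)$, where
\begin{align}
G_1(z)&=2\re\sum_j\ip{A\Psi+\mu u_j}{c_j\Phi_j'[z_j]},\label{eq:G1}\\
G_2(z)&=\ip{\Psi'}{A\Psi'}+\mu\sum_j\|c_j\Phi_j'[z_j]\|^2+2\re\sum_j\ip{A\Psi+\mu u_j}{c_j\Phi_j''[z_j]}.\label{eq:G2}
\end{align}
By the Cauchy--Schwarz inequality, $|\nabla Z(0)\cdot z|\le2\|\Psi'\|\le2\sqrt{dS}\,\|z\|$. The product rule shows that a $\delta$-stationary network satisfies
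\begin{equation}\label{eq:stat}
|G_1(z)|\le\delta\|z\|,\qquad G_2(z)\ge-\tfrac12\delta'\|z\|^2,\qquad\text{where }\delta'=5\delta\sqrt{d(1+S)}.
\end{equation}
In this section and the next we assume the first relation below and use the notation in the second:
\begin{equation}\label{eq:mu}
\mu\ge\max\{3\Lambda,\,J/2\},\qquad \xi=\mu pd\,\delta'.
\end{equation}
Note that $\xi=0$ when $\delta=0$.

\begin{theorem}\label{thm:residual}
Let $H$ have the form \eqref{eq:H}, and assume \eqref{eq:mu}. Every $\delta$-stationary network with $\|\Psi\|=1$ satisfies
\begin{equation}\label{eq:residual}
\|(H-L)\Psi\|^2\le(J+L-\lambda_0)\,\mu S+\xi.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:product} to each $\Phi_j$, and denote the resulting vectors by $r_{ij}$ and $z_j^\alpha$. Put
\[
t_j=\E(\Phi_j)-L,\qquad J_j=\sum_\alpha\|z_j^\alpha\|^2\le J,\qquad y_{ij}=r_{ij}+\frac{t_j}{d}\phi_{ij}.
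\]
Since $|t_j|\le2d\Lambda$, we have $\|y\|^2\le5dp\Lambda^2$. By \eqref{eq:action},
\[
(H-L)u_j=c_j\Phi_j'[y_j]-\sum_\alpha c_j\Phi_j''[z_j^\alpha].
\]
Now $A\Psi=(H-L)\Psi-\mu S\Psi$, and $\Psi$ is orthogonal to $(H-L)\Psi$. Hence
\begin{equation}\label{eq:split}
\|(H-L)\Psi\|^2=\re\ip{A\Psi}{(H-L)\Psi}
=\sum_j\re\ip{A\Psi}{c_j\Phi_j'[y_j]}-\sum_{j,\alpha}\re\ip{A\Psi}{c_j\Phi_j''[z_j^\alpha]}.
\end{equation}

We bound the first sum by the gradient condition. Since $\ip{u_j}{c_j\Phi_j'[y_j]}=|c_j|^2t_j$, relations \eqref{eq:G1} and \eqref{eq:stat} give
\[
\sum_j\re\ip{A\Psi}{c_j\Phi_j'[y_j]}\le-\mu\sum_j|c_j|^2t_j+\tfrac12\delta\|y\|.
\]

We bound the second sum by the Hessian condition. Fix $j$ and $\alpha$, and vary only the $j$-th term, in the direction $z_j^\alpha$. Then $u_j\perp\Phi_j''[z_j^\alpha]$, so \eqref{eq:G2}, \eqref{eq:stat} and \eqref{eq:tangent} give
\[
-\re\ip{A\Psi}{c_j\Phi_j''[z_j^\alpha]}\le\tfrac12|c_j|^2\big(\E(\Phi_j)+3\Lambda-F+\mu\big)\|z_j^\alpha\|^2+\tfrac14\delta'\|z_j^\alpha\|^2.
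\]
The expression in parentheses is at most $t_j+2\mu$, because $F\ge L$ and $3\Lambda\le\mu$. Substituting both bounds in \eqref{eq:split} yields
\[
\|(H-L)\Psi\|^2\le\sum_j|c_j|^2\Big(-\big(\mu-\tfrac12J_j\big)t_j+\mu J_j\Big)+\tfrac12\delta\Lambda\sqrt{5dp}+\tfrac14\delta'pJ.
\]
Here $0\le\mu-J_j/2\le\mu$ and $-t_j\le L-\lambda_0$. So the sum is at most $\mu S(L-\lambda_0+J)$. By \eqref{eq:mu}, the last two terms together are at most $\mu p\delta'\le\xi$.
\end{proof}

A small residual does not exclude excited states. We use either of the following conditions, the first on the network and the second on the operator.
\begin{itemize}
\item[(W)] \emph{Warm start.} $F\le\lambda_1-\eta$ for a given $\eta>0$.
\item[(C)] \emph{Weak centered coupling.} Each $h_i$ has a simple smallest eigenvalue $e_i$ with unit eigenvector $\phi_i^0$, and its other eigenvalues are at least $e_i+g$, where $g>0$. Moreover $\ip{\phi_i^0}{a_{\alpha i}\phi_i^0}=0$ for all $\alpha,i$, and $J\le g/20$. In this case we put $\eta=g/24$.
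\end{itemize}

\begin{theorem}\label{thm:landscape}
Assume \eqref{eq:mu} and either {\rm(W)} or {\rm(C)}. Every $\delta$-stationary network satisfies
\begin{equation}\label{eq:landscape}
\eta\,(L-\lambda_0)\le J\mu S+\xi.
\end{equation}
\end{theorem}
\begin{proof}
Normalize $\|\Psi\|=1$. Since $(H-\lambda_0)(H-\lambda_1)\ge0$, we have Temple's inequality \cite{Temple}
\[
(L-\lambda_0)(\lambda_1-L)\le\|(H-L)\Psi\|^2.
\]
Together with \eqref{eq:residual}, it gives $(L-\lambda_0)(\lambda_1-F)\le J\mu S+\xi$. This proves the theorem under (W).

Now assume (C). Put $e=\sum_ie_i$, $H_0=\sum_ih_i-e$ and $W=\sum_{i<k}W_{ik}$. Let $Q_i$ be the projection onto the orthogonal complement of $\phi_i^0$, and let $N=\sum_iQ_i$. Then $H_0\ge gN$.

\emph{Step 1: a bound for $W$.} Put $B_\alpha=\sum_ia_{\alpha i}$ and $J_\alpha=\sum_i\|a_{\alpha i}\|^2$. Because the coupling is centered,
\[
B_\alpha=\sum_ia_{\alpha i}Q_i+C_\alpha,\qquad C_\alpha=\sum_iQ_ia_{\alpha i}(1-Q_i).
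\]
By the Cauchy--Schwarz inequality, both $\sum_ia_{\alpha i}Q_i$ and $C_\alpha^*$ map a vector $\psi$ to one of norm at most $J_\alpha^{1/2}\|N^{1/2}\psi\|$. The operator $C_\alpha$ raises the eigenvalue of $N$ by one, so $\|C_\alpha\psi\|\le J_\alpha^{1/2}\|(N+1)^{1/2}\psi\|$. Therefore $\|B_\alpha\psi\|\le2J_\alpha^{1/2}\|(N+1)^{1/2}\psi\|$, and the same holds for $B_\alpha^*$. From $W=-\frac12\sum_\alpha(B_\alpha^2-\sum_ia_{\alpha i}^2)$ we obtain
\begin{equation}\label{eq:form}
\pm W\le2JN+\tfrac52J\le\tfrac1{10}H_0+\tfrac52J.
\end{equation}
The vector $\bigotimes_i\phi_i^0$ has energy $e$. The min-max principle now gives
\begin{equation}\label{eq:spec}
e-\tfrac52J\le\lambda_0\le e,\qquad\lambda_1\ge e+\tfrac9{10}g-\tfrac52J\ge e+0.775\,g.
\end{equation}

\emph{Step 2: resetting one variable.} Fix $i$ and an orthonormal basis $(b_m)$ of $V_i$, and let $T_m\phi=\ip{b_m}{\phi}\phi_i^0$. Then $\sum_mT_m^*T_m=1$. Since the coupling is centered,
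\[
\sum_mT_m^*HT_m=H-(h_i-e_i)-\sum_{k\ne i}W_{ik}.
\]
Let $z^{(m)}$ have the entries $T_m\phi_{ij}$ in the variable $i$, for all $j$, and zero entries in the other variables. Then $\sum_m\|z^{(m)}\|^2=p$, $\Psi'=T_m\Psi$, and all $\Phi_j''$ vanish. By \eqref{eq:G2} and \eqref{eq:stat},
\[
-\tfrac12p\delta'\le\sum_mG_2(z^{(m)})=-\Big\langle\Psi,\Big(h_i-e_i+\sum_{k\ne i}W_{ik}\Big)\Psi\Big\rangle,
\]
where we used $L-F+\mu S=0$. Put $X=\ip{\Psi}{H_0\Psi}$ and $Y=\ip{\Psi}{W\Psi}$, and sum over $i$:
\begin{equation}\label{eq:reset}
X+2Y\le\xi_1:=\tfrac12dp\,\delta'.
\end{equation}

\emph{Step 3: conclusion.} From \eqref{eq:form} and \eqref{eq:reset} we get $X\le(25J+5\xi_1)/4$. Hence
\[
L-e=X+Y\le\frac{X+\xi_1}{2}\le\frac{25J+9\xi_1}{8},\qquad L-\lambda_0\le6J+2\xi_1.
\]
Since $g\le2\Lambda\le\mu$, we have $5\xi_1\le\xi/\eta$. There are three cases.

If $\xi_1>g/10$, then $6J<3\xi_1$, and $L-\lambda_0\le\xi/\eta$. If $\mu S>g/4$, then $6J\le J\mu S/\eta$, and \eqref{eq:landscape} follows. Otherwise \eqref{eq:spec} gives
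\[
\lambda_1-F\ge\Big(0.775-\frac{25}{160}-\frac9{80}-\frac14\Big)g>\eta,
\]
so (W) holds.
\end{proof}

\section{Solving high-dimensional eigenvalue problems by cloning}\label{sec:alg}

Theorem \ref{thm:landscape} says that, at a stationary point, the weight decay term accounts for a fixed fraction of the excess loss $F-\lambda_0$. Cloning removes half of that term. This leads to the following method.

\medskip
\noindent{\bf Algorithm.} Start from a network of rank $p_0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Train the network by any method until it is $\delta$-stationary and its loss is no larger than at the beginning of this step. Call the result $u^{(k)}$. It has rank $p_k=2^kp_0$.
\item Replace the network by its clone.
\end{enumerate}

We write $\Psi_k,L_k,S_k,F_k,\xi_k$ for the quantities belonging to $u^{(k)}$, with $\|\Psi_k\|=1$. Step 1 is possible even for $\delta=0$, since the sublevel sets of $F$ are compact once $\|\Psi\|=1$ is imposed. Define
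\begin{equation}\label{eq:beta}
\beta=\log_2\frac{2(\eta+J)}{\eta+2J}\in(0,1].
\end{equation}
Under (C) we have $J/\eta\le6/5$, and so $\beta>1/3$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:mu}.
\begin{enumerate}
\item[\rm(i)] If $\delta=0$, then for every initial network
\[
\sum_{k\ge0}\|(H-L_k)\Psi_k\|^2\le2(F_0-\lambda_0)(J+F_0-\lambda_0).
\]
\item[\rm(ii)] Suppose either that the initial network satisfies {\rm(W)}, and put $C_0=\lambda_1-\lambda_0$, or that {\rm(C)} holds and $p_0=1$, and put $C_0=3\mu$. If $\xi_l\le\eta\varepsilon_1$ for all $l\le k$, then
\begin{equation}\label{eq:rate}
0\le L_k-\lambda_0\le C_0\Big(\frac{p_k}{p_0}\Big)^{-\beta}+\varepsilon_1.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Cloning followed by training gives
\begin{equation}\label{eq:halve}
F_{l+1}\le F_l-\tfrac12\mu S_l.
\end{equation}
Hence $\sum_l\mu S_l\le2(F_0-\lambda_0)$. Also $L_l\le F_0$, so (i) follows from Theorem \ref{thm:residual}.

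For (ii), condition (W) is preserved because the loss does not increase from one stage to the next. Put $D_l=F_l-\lambda_0-\varepsilon_1$. For $l\le k$, Theorem \ref{thm:landscape} gives $D_l\le(1+J/\eta)\mu S_l$. By \eqref{eq:halve},
\[
D_{l+1}\le\Big(1-\frac{\eta}{2(\eta+J)}\Big)D_l=2^{-\beta}D_l.
\]
Under (W) we have $D_0\le\lambda_1-\lambda_0$. Under (C) with $p_0=1$ we have $S_0=1$, so $D_0\le(1+J/\eta)\mu\le3\mu$. Since $L_k\le F_k$, this proves \eqref{eq:rate}.
\end{proof}

The squared distance from $\Psi_k$ to the lowest eigenspace is at most $(L_k-\lambda_0)/(\lambda_1-\lambda_0)$, so the eigenfunction converges as well. To meet (W) it is enough to know a product vector $\Phi$ with $\E(\Phi)\le\lambda_1-2\eta$ and to split it into $p_0=\lceil\mu/\eta\rceil$ equal terms. More generally, any network with $L\le\lambda_1-2\eta$ satisfies (W) after finitely many clonings.

It remains to count the work in Step 1. We use gradient steps and negative curvature steps, a standard way to reach approximate second-order stationary points; compare \cite{NP}.

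\begin{lemma}\label{lem:descent}
Assume \eqref{eq:mu}, $1+S\le2d$ and $0<\delta\le\mu$. Put $R=1/(15d)$ and $M=336\,d\mu/R^3$. If the network is not $\delta$-stationary, one can compute, with a number of operations polynomial in $d,n,q,p$, a network of the same rank whose loss is smaller by at least $\delta^3/(3M^2)$.
\end{lemma}
\begin{proof}
Normalize $\|\Psi\|=1$, let $\|z\|=1$, and denote the perturbed quantities by $u_j(sz)$ and $\Psi(sz)$. For complex $s$ with $|s|\le R$,
\[
\|u_j(sz)-u_j\|\le|c_j|\big(e^{R\sqrt d\,\|z_j\|}-1\big)\le2R\sqrt d\,|c_j|\,\|z_j\|.
\]
Thus $\|u_j(sz)\|\le\frac65|c_j|$ and $\|\Psi(sz)-\Psi\|\le2R\sqrt{dS}\le\frac15$.

Extend $s\mapsto f(sz)$ holomorphically by using $\bar s$ in the conjugate-linear argument of each inner product. On $|s|\le R$ the denominator has modulus at least $1/2$, so
\[
|f(sz)|\le3(d\Lambda+\mu S)\le7d\mu.
\]
By Cauchy's estimates, the second and third derivatives in $s$ are bounded by $M$ on $|s|\le R/2$.

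Take the step length $s=\delta/M\le R/2$. If $\|\nabla f(0)\|>\delta$, a step along the negative gradient lowers the loss by at least $\delta^2/(2M)\ge\delta^3/(3M^2)$. Otherwise there is a unit vector $z$ with $\nabla^2f(0)[z,z]<-\delta$. Choose its sign so that $\nabla f(0)\cdot z\le0$. The loss then drops by at least $\delta s^2/2-Ms^3/6=\delta^3/(3M^2)$.

The entries of the gradient and the Hessian are built from polynomially many products of one-dimensional inner products. Symmetric Gaussian elimination on $\nabla^2f(0)+\delta I$ either finds such a vector $z$ or shows that none exists.
\end{proof}

\begin{theorem}\label{thm:cost}
Fix the spaces $V_i$, assume the hypotheses of Theorem \ref{thm:rate}{\rm(ii)}, and let $0<\varepsilon<C_0$. With the steps of Lemma \ref{lem:descent} and a suitable $\delta$, the algorithm produces a network with
\[
L-\lambda_0\le\varepsilon,\qquad p\le2p_0\,(2C_0/\varepsilon)^{1/\beta}.
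\]
It is deterministic. The number of arithmetic operations and square roots is bounded by a fixed polynomial in $d$, $n$, $q$, $p$, $\mu/\eta$ and $\mu/\varepsilon$.
\end{theorem}
\begin{proof}
In both cases the initial loss satisfies $F-\lambda_0\le2d\Lambda+\mu\le(2d-1)\mu$. The loss never increases and $\mu S\le F-\lambda_0$, so $1+S\le2d$ throughout. In particular $\xi\le8\delta\mu pd^2$.

Let $k$ be the least integer with $C_02^{-\beta k}\le\varepsilon/2$, and put
\[
p=2^kp_0,\qquad\delta=\min\Big\{\mu,\ \frac{\eta\varepsilon}{16\mu pd^2}\Big\}.
\]
Then Theorem \ref{thm:rate} applies with $\varepsilon_1=\varepsilon/2$. By Lemma \ref{lem:descent}, all the stages together take at most $6d\mu M^2/\delta^3$ descent steps, and $M=O(\mu d^4)$.
\end{proof}

\begin{remark}
Theorems \ref{thm:residual} and \ref{thm:landscape} allow trainable hidden layers, since they concern one point only. The rate \eqref{eq:rate} under {\rm(W)} also extends to this case. Suppose that integration is exact, and let $\lambda_0$, assumed simple, and $\lambda_1$ refer to the continuous operator. Suppose that at the end of each stage \eqref{eq:mu} holds for the current spaces $V_i$, and that their Galerkin eigenvalue exceeds $\lambda_0$ by at most $\varepsilon_2$. By the min-max principle the second Galerkin eigenvalue is at least $\lambda_1$. The same recursion then gives \eqref{eq:rate} with $\varepsilon_1+\varepsilon_2$ in place of $\varepsilon_1$.
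\end{remark}

\section{Gradient descent from random initialization}\label{sec:random}

We now show that choosing a large rank at the outset is no substitute for cloning. In this section $\K=\R$, $\dim V_i=n$, the spaces $V_i$ are fixed, and $\mu\ge0$ is any constant. We assume that for some $\sigma>0$
\begin{equation}\label{eq:spread}
\lambda_{\max}(h_i)-\lambda_{\min}(h_i)\ge\sigma+2\sum_{k\ne i}\|W_{ik}\|\qquad(i=1,\dots,d).
\end{equation}
No bound on $J$ is needed. Let $\lambda_{\rm H}=\min_\Phi\E(\Phi)$ be the least energy of a product vector, known as the Hartree energy.

The initial factors $\phi_{ij}$ are independent and uniformly distributed on the unit spheres. Each iteration has two parts. First, the amplitudes $c_j$ are chosen to minimize $F$. Second, each $\phi_{ij}$ is replaced by the normalization of $\phi_{ij}-\tau\nabla_{z_{ij}}f(0)$. The step size $\tau\in(0,1/(10\Lambda)]$ may change between iterations.

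\begin{theorem}\label{thm:random}
Assume \eqref{eq:spread}. There are $\nu=\nu(n,\sigma/\Lambda)>0$ and $d_0=d_0(n,\sigma,\Lambda,\mu)$ such that, for $d\ge d_0$ and $p\le e^{\nu d}$, the following holds with probability at least $1-e^{-\nu d}$. In each of the first $e^{\nu d}$ iterations, the network with optimal amplitudes satisfies
\[
L\ge\lambda_{\rm H}-e^{-\nu d},
\]
and the factors of all terms but one are within $e^{-\nu d}$ of their initial values.
\end{theorem}
\begin{proof}
\emph{Step 1: estimates for one product vector.} For product vectors $\Phi$ and $\tilde\Phi$ put
\[
\varrho_i=\|P_i-\tilde P_i\|=\big(1-\ip{\phi_i}{\tilde\phi_i}^2\big)^{1/2},\qquad\varrho(\Phi,\tilde\Phi)=\Big(\sum_i\varrho_i^2\Big)^{1/2}.
\]
The function $\varrho$ satisfies the triangle inequality, and $P_i-\tilde P_i$ has trace norm $2\varrho_i$. Changing one factor at a time shows that $\E$ changes by at most $2\Lambda\sum_i\varrho_i$. Since $\|r_i\|=\|m_iP_i-P_im_i\|$, we also have
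\begin{equation}\label{eq:ri}
\big|\|r_i\|-\|\tilde r_i\|\big|\le2\Lambda\varrho_i+2\sum_{k\ne i}\|W_{ik}\|\varrho_k.
\end{equation}
The symmetric matrix $(\|W_{ik}\|)$ has norm at most $\Lambda$. Therefore
\begin{equation}\label{eq:lip}
|\E(\Phi)-\E(\tilde\Phi)|\le2\Lambda\sqrt d\,\varrho,\qquad\big|\|r\|-\|\tilde r\|\big|\le4\Lambda\varrho.
\end{equation}

Let $z_i\perp\phi_i$, and let $\Phi^+$ be the normalization of $\bigotimes_i(\phi_i+z_i)$. Then $\varrho_i\le\|z_i\|$, and $P_i^+-P_i-\phi_iz_i^T-z_i\phi_i^T$ has trace norm at most $3\|z_i\|^2$. The energy is a quadratic polynomial in the $P_i$. Its linear part at $\Phi$ is given by the $m_i$, and its quadratic part contributes at most $4\sum_{i<k}\|W_{ik}\|\|z_i\|\|z_k\|\le2\Lambda\|z\|^2$. Hence
\begin{equation}\label{eq:onestep}
\varrho(\Phi,\Phi^+)\le\|z\|,\qquad\E(\Phi^+)\le\E(\Phi)+2\ip{r}{z}+5\Lambda\|z\|^2.
\end{equation}

\emph{Step 2: the initial point.} Put $\rho=\sigma/(8\Lambda\sqrt{4n+8})\le1/16$. We claim that, for small $\nu$ and large $d$, with probability at least $1-e^{-\nu d}$ we have for all $j$ and all $k\ne j$
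\begin{equation}\label{eq:init}
\varrho(\Phi_j,\Phi_k)\ge\tfrac12\sqrt d,\qquad\|r(\Phi_j)\|\ge8\rho\Lambda\sqrt d,\qquad|\E(\Phi_j)-\E(\Phi_k)|\ge e^{-8\nu d}.
\end{equation}
We use McDiarmid's inequality \cite{McD}: if a function of $d$ independent variables changes by at most $b$ when one variable is changed, it falls $t$ below its mean with probability at most $e^{-2t^2/(db^2)}$.

The variable $\varrho^2$ has mean $d(1-1/n)\ge d/2$, and $b=1$. So the first bound in \eqref{eq:init} fails for a given pair with probability at most $e^{-d/8}$.

The operator $m_i$ does not depend on $\phi_i$, and by \eqref{eq:spread} its extreme eigenvalues differ by at least $\sigma$. Let $m_i^\circ$ be its traceless part. The mean of $\|r_i\|^2$ over $\phi_i$ is $\tr[(m_i^\circ)^2]/(n+2)\ge\sigma^2/(2n+4)$. By \eqref{eq:ri}, we can take $b=8\Lambda^2$ for $\|r\|^2$. So the second bound fails for a given $j$ with probability at most $e^{-\nu'd}$, where $\nu'=\nu'(n,\sigma/\Lambda)>0$.

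For the third bound, condition on all factors except $\phi_{1j}$. Write the component of $\phi_{1j}$ in the plane of two extreme eigenvectors of $m_1$ as $t(\cos\theta,\sin\theta)$. The angle $\theta$ is uniform and independent of the other coordinates. As a function of $\theta$, the energy is a constant plus $\frac12\sigma't^2\cos2\theta$, with $\sigma'\ge\sigma$. It lies in a given interval of length $2w$ with probability at most $Ct^{-1}\sqrt{w/\sigma}$, and $t^{-1}$ has finite mean. So the third bound fails for some pair with probability $O(p^2e^{-4\nu d})=O(e^{-2\nu d})$. A union bound proves the claim.

From now on assume \eqref{eq:init}, take $\nu\le\rho^4/200$, and number the terms so that $\Phi_1$ has the least initial energy. We write $O^*(x)$ for a quantity bounded in norm by $x$ times a polynomial in $d$ whose coefficients depend only on $\Lambda$ and $\mu$.

\emph{Step 3: one iteration.} Call the current factors \emph{separated} if
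\[
\varrho(\Phi_j,\Phi_k)\ge\rho^2\sqrt d\quad(j\ne k),\qquad\E(\Phi_j)-\E(\Phi_1)\ge\tfrac12e^{-8\nu d}\quad(j\ge2).
\]
Suppose that they are. We have $|\ip{\phi_{ij}}{\phi_{ik}}|\le e^{-\varrho_i^2/2}$, and each term of $H$ acts on at most two variables. So $\ip{\Phi_j}{\Phi_k}$ and $\ip{\Phi_j}{H\Phi_k}$ are $O^*(e^{-100\nu d})$ for $j\ne k$. Scale the optimal amplitudes so that $\sum_jc_j^2=1$ and $c_1\ge0$. Since $p\le e^{\nu d}$,
\begin{equation}\label{eq:diag}
L=\sum_jc_j^2\,\E(\Phi_j)+O^*(e^{-99\nu d}),\qquad F=L+\mu+O^*(e^{-99\nu d}).
\end{equation}
Comparison with the amplitudes $(1,0,\dots,0)$ gives $F\le\E(\Phi_1)+\mu$. It follows that $\sum_{j\ge2}c_j^2=O^*(e^{-91\nu d})$. With $\zeta=e^{-45\nu d}$ we obtain
\[
\sum_{j\ge2}|c_j|=O^*(\zeta),\qquad\Psi=\Phi_1+O^*(\zeta),\qquad F=\E(\Phi_1)+\mu+O^*(\zeta).
\]

The gradient of $f$ is given by \eqref{eq:G1} divided by $\|\Psi\|^2$. Its components are orthogonal to the $\phi_{ij}$, because the amplitudes are optimal. For a term $j\ge2$ it is $O^*(\zeta)$. For the first term it is $2r(\Phi_1)+O^*(\zeta)$, by \eqref{eq:action}. Now \eqref{eq:onestep} and $\tau\le1/(10\Lambda)$ give, with $r=r(\Phi_1)$,
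\begin{equation}\label{eq:leader}
\E(\Phi_1^+)\le\E(\Phi_1)-2\tau\|r\|^2+O^*(\zeta)\le\E(\Phi_1)-\|r\|\,\varrho(\Phi_1,\Phi_1^+)+O^*(\zeta).
\end{equation}

\emph{Step 4: separation persists.} We use induction over at most $e^{\nu d}$ iterations. The errors $O^*(\zeta)$ add up to $O^*(e^{-44\nu d})$. The terms $j\ge2$ move by at most this amount, and $\E(\Phi_1)$ rises by at most this amount. So the energy gaps and the distances among the terms $j\ge2$ remain as required. Only the distances from $\Phi_1$ need to be checked.

As long as $\Phi_1$ stays within $\rho\sqrt d$ of its initial position, its distance from the other terms is at least $\frac7{16}\sqrt d-o(1)$. During this time $\|r(\Phi_1)\|\ge4\rho\Lambda\sqrt d$, by \eqref{eq:lip} and \eqref{eq:init}.

If $\Phi_1$ leaves this ball, its steps up to the first exit have total length at least $\rho\sqrt d$. By \eqref{eq:leader}, from then on its energy is at least $4\rho^2\Lambda d-o(1)$ below its initial value, and hence that far below the energy of every other term. By \eqref{eq:lip}, its distance from every other term is at least $2\rho^2\sqrt d-o(1)$.

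Thus the factors stay separated. The bound on $L$ follows from \eqref{eq:diag}, since $\E(\Phi_j)\ge\lambda_{\rm H}$ for all $j$.
\end{proof}

\begin{remark}
Theorem \ref{thm:random} does not cover the Adam optimizer or trainable hidden layers shared among the terms, both of which are used in the experiments of \cite{WJX}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Laplace operator and harmonic oscillator}
For the first two examples of \cite{WJX} we have $W=0$. The proof of \eqref{eq:reset} is valid for every $\mu\ge0$ and needs no spectral gap. For $\delta=0$ it gives $\ip{\Psi}{H_0\Psi}\le0$. So for a separable potential, every second-order stationary point of the original loss, without weight decay, is a ground state of the discrete problem. This holds for all $d$ and $p$.

\subsection{Coupled oscillators}
The third example of \cite{WJX} has $v=\sum_ix_i^2-\sum_ix_ix_{i+1}$ and $d=4$. On $\R^4$ the uncoupled Gaussian has energy $4$, while
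\[
\lambda_1=\sum_{i=1}^4\sqrt{1-\cos(i\pi/5)}+2\sqrt{1-\cos(\pi/5)}\approx4.63.
\]
For any discretization that reproduces these two numbers to within $0.1$, condition (W) holds with $\eta=0.2$ after the discrete Gaussian is split into $\lceil5\mu\rceil$ equal terms. So Theorems \ref{thm:rate} and \ref{thm:cost} apply.

We now let $d$ grow and couple all pairs. Let $h$ and $a$ be fixed symmetric operators on $\R^n$. Suppose that $h$ has a simple ground state $\phi^0$ with gap $g$, and that
\[
\ip{\phi^0}{a\phi^0}=0,\qquad a\phi^0\ne0,\qquad\|a\|^2\le g/20.
\]
Writing $h_i$ and $a_i$ for their copies in the $i$-th variable, put
\begin{equation}\label{eq:mf}
H=\sum_ih_i-\frac1d\sum_{i<k}a_ia_k.
\end{equation}
For small $\kappa>0$, this includes the potential $\sum_ix_i^2-\frac\kappa d\sum_{i<k}x_ix_k$ on a symmetric cube, discretized with the $n$ lowest modes in each variable.

\begin{corollary}\label{cor:sep}
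For \eqref{eq:mf}, put $\Lambda=\|h\|+\|a\|^2$.
\begin{enumerate}
\item[\rm(i)] Let $\mu=3\Lambda$ and $0<\varepsilon<\mu$. From every rank-one starting point, the algorithm of Section \ref{sec:alg} reaches $L-\lambda_0\le\varepsilon$ with rank at most $2(6\mu/\varepsilon)^3$ and with work polynomial in $d$ and $1/\varepsilon$.
\item[\rm(ii)] Fix any $\mu\ge0$. There are $\varepsilon_0,\nu>0$, independent of $d$, such that for large $d$ and every $p\le e^{\nu d}$, the method of Section \ref{sec:random} has $L-\lambda_0\ge\varepsilon_0$ during its first $e^{\nu d}$ iterations, with probability at least $1-e^{-\nu d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (C) holds with $q=1$ and $J=\|a\|^2$, so (i) follows from Theorem \ref{thm:cost}. Condition \eqref{eq:spread} holds with $\sigma=0.9g$. For (ii) it remains to bound $\lambda_{\rm H}-\lambda_0$ from below.

For a product vector put $t_i=1-\ip{\phi_i}{\phi^0}^2$. Then $|\ip{\phi_i}{a\phi_i}|\le2\|a\|\sqrt{t_i}$, and so
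\[
\E(\Phi)\ge e+(g-2J)\sum_it_i\ge e.
\]
Hence $\lambda_{\rm H}=e$.

Let $\Phi^0=\bigotimes_i\phi^0$, $w=\|W\Phi^0\|$ and $\chi=W\Phi^0/w$. Then $w^2=\|a\phi^0\|^4(d-1)/(2d)$ and $N\chi=2\chi$. By \eqref{eq:form}, $\ip{\chi}{(H-e)\chi}\le B:=4\|h\|+7J$. The trial vector $\Phi^0-\frac{w}{B+w}\chi$ gives
\[
\lambda_0\le e-\frac{w^2}{2(B+w)}.
\]
The last fraction is bounded below by a positive constant independent of $d$.
\end{proof}

\subsection{Limits of the estimates}
\emph{A condition such as {\rm(W)} or {\rm(C)} is needed.} Take $d=n=2$, and let $H$ be diagonal in the product basis $b_{00},b_{01},b_{10},b_{11}$, with entries $0,1,1,-1$. Let $u_j=b_{00}/p$ for all $j$. Then $A\Psi+\mu u_j=0$, so $G_1=0$. The vector $\Psi'$ lies in the span of $b_{00},b_{01},b_{10}$, where $H\ge0$, and $\|\Psi'\|^2\le p\sum_j\|c_j\Phi_j'[z_j]\|^2$. So $G_2\ge0$. This excited state is therefore $0$-stationary at every rank.

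\emph{In the class \eqref{eq:H}, the exponent must deteriorate as the gap closes.} Take $d=2$, and let $V_1=V_2$ have an orthonormal basis $(b_w)$ indexed by all finite binary words. Let $U_0$ and $U_1$ be the isometries that append $0$ and $1$ to a word, and let $P$ project onto the empty word. For $1<t<2$ put
\[
T=2^{-1/2}(U_0\otimes U_0+U_1\otimes U_1),\qquad H=-T-T^*-t\,P\otimes P.
\]
Then $J\le10$, and we can take $\Lambda=4$. Since $T$ is an isometry and $P\otimes P$ has rank one, at most one eigenvalue lies below $-2$. Direct substitution shows that
\[
\sum_w(\sqrt2\,t)^{-|w|}\,b_w\otimes b_w
\]
is an eigenvector with $\lambda_0=-t-1/t$. So the gap is at least $\gamma=(t-1)^2/t$.

For $p=2^m-1$, the squared singular values of this eigenvector beyond the first $p$ carry the fraction $t^{-2m}$ of its squared norm. Hence every function of rank $p$ satisfies
\[
L-\lambda_0\ge\gamma\,(p+1)^{-2\log_2t}\ge\gamma\,(p+1)^{-5\sqrt\gamma}.
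\]
Restricting to words of bounded length gives finite-dimensional examples. Their smallest eigenvalues tend to $\lambda_0$, and their second eigenvalues are at least $-2$. Truncating the eigenvector at a fixed length and cloning gives a warm start whose rank does not depend on the size of the example. So no training method can have a rate with a fixed positive exponent, uniformly over this class. Theorem \ref{thm:rate} gives an exponent of order $\gamma$ here, and the best possible one is at most $5\sqrt\gamma$.

\section{Conclusions}
We have analyzed the training of TNN for discretized eigenvalue problems with two-body interactions. The analysis supports two points.
\begin{enumerate}
\item The residual of a two-body operator lies in the span of the first and second derivatives of the network. With weight decay, second-order stationarity therefore controls it. Given a warm start or weak centered coupling, cloning turns this into an algebraic rate, and into polynomial cost when $J/\eta$ is bounded and the hidden layers are fixed.
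\item For the gradient method of Section \ref{sec:random}, a large random initial rank is wasted in high dimension. Success on a problem with a rank-one solution thus gives no evidence that additional terms are being trained.
\end{enumerate}
The following questions remain open.
\begin{enumerate}
\item Can a training method attain an exponent of order $\sqrt{\eta/J}$ in place of $\eta/J$?
\item Does Theorem \ref{thm:random} hold for Adam and for shared trainable hidden layers?
\item Is there an analogue of Theorem \ref{thm:residual} for boundary value problems, or for potentials of low rank that are not sums of pair terms?
\end{enumerate}

\end{document}
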